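\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rd}{{\rm d}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Approximation of Max-Stable Processes by Mixtures of Polynomially Many
Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
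The Reich--Shaby model is tractable because its variables are independent given
finitely many random effects. We ask which max-stable processes share this
advantage, even approximately. Let $N(n,\eps)$ be the least number of product
distributions whose mixture is within total variation distance $\eps$ of the
law at $n$ sites. We assume a repetition condition, which holds for all
stationary processes on $\ZZ^d$ and, almost surely, for all processes with
measurable finite-dimensional distributions observed at i.i.d.\ sites. We prove
that the growth exponent of $N(n,\eps)$, as $n\to\infty$ and then $\eps\to0$,
is either infinite or equal to $r/2$ for an integer $r$. Here, $r$ is the least
number of random effects in an exact representation of Reich--Shaby type in
which the exponent $p$ of the $\ell^p$ norm is replaced by a matrix. No
smoothness and no latent structure are assumed. For vectors with an $\ell^p$
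norm based representation for a fixed $p<\infty$, we obtain an approximate
version that needs no repetition condition. We also list the stationary
processes on $\ZZ^d$ with finite exponent; the only ergodic one is the i.i.d.\
process.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Max-stable processes are the standard models for maxima recorded at many sites.
Let $\Phi_p(x)=\exp(-x^{-p})$, $x>0$. A process $X=\{X(s),\,s\in S\}$ on a
countable set $S$ is simple max-stable if its margins are $\Phi_1$ and
\begin{equation}\label{eq:maxstable}
 \max_{j=0,\ldots,m} w_jX_j =_d X
\end{equation}
for independent copies $X_0,\ldots,X_m$ of $X$, all $m\in\NN$, and all $w$ in
the open simplex $\Sigma_m=\{w\in(0,1)^{m+1}:\sum_j w_j=1\}$. According to
\citet{dehaan84}, these are the processes of the form
\begin{equation}\label{eq:dehaan}
 X(s)=\max_{i\in\NN}A_iW_i(s),\qquad s\in S,
\end{equation}
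where the $A_i$ are the points of a Poisson process with intensity
$a^{-2}\rd a$ on $(0,\infty)$ and the $W_i$ are independent copies of a
non-negative process $W$ with unit means.
\medskip

The density of $n$ such variables, if it exists, is a sum over all partitions
of the $n$ sites. \citet{reich-shaby-12} avoided this sum by means of the model
\begin{equation}\label{eq:rs}
 X(s)=U(s)\Big[\sum\nolimits_{l=1}^L T_l\,\omega_l(s)^p\Big]^{1/p},\qquad s\in S.
\end{equation}
Here, $p>1$, the $U(s)$ are i.i.d.\ with law $\Phi_p$, the $T_l$ are i.i.d.\
standard positive $1/p$-stable variables, and the $\omega_l$ are non-negative
functions with sum one. Given the $L$ random effects, the sites are independent.
\citet{oesting18} placed \eqref{eq:rs} in the class $\mathcal{MS}_p$ of
processes with an $\ell^p$ norm based representation
\begin{equation}\label{eq:lp}
 X(s)=\frac{U(s)}{\Gamma(1-p^{-1})}\Big[\sum\nolimits_{i\in\NN}A_i^pW_i(s)^p\Big]^{1/p},
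 \qquad s\in S,
\end{equation}
and characterized this class. Its members are conditionally independent, too,
but the conditioning variable is in general infinite-dimensional. This leaves
open which max-stable processes can be made conditionally independent at a
cost comparable to that of \eqref{eq:rs}, by any construction whatsoever.
\medskip

To measure this cost without restricting the construction, we count latent
states. Enumerate the sites, so that $S=\NN$. A \emph{product mixture of size
$N$} is a convex combination of $N$ arbitrary product probability measures on
$(0,\infty)^n$. Let $N_X(n,\eps)\le\infty$ be the least size of a product
mixture within total variation distance $\eps$ of the law of
$(X(1),\ldots,X(n))$, and put
\begin{equation*}
 \underline\kappa(X)=\sup_{\eps>0}\liminf_{n\to\infty}\frac{\log N_X(n,\eps)}{\log n},
 \qquad
 \overline\kappa(X)=\sup_{\eps>0}\limsup_{n\to\infty}\frac{\log N_X(n,\eps)}{\log n}.
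\end{equation*}
Any quadrature rule with positive weights for the random effects of a
hierarchical model, for instance, produces a product mixture.

We introduce representations in which the exponent $p$ in \eqref{eq:rs} is
replaced by a matrix and the random effects are operator-stable. The
\emph{rank} $r(X)\in\NN_0\cup\{\infty\}$ is the least number of random effects
in such a representation of $X$. Our main result, Theorem~\ref{thm:main}, is
the identity
\begin{equation}\label{eq:main}
 \underline\kappa(X)=\overline\kappa(X)=\frac{r(X)}2 .
\end{equation}
It holds whenever $X$ is \emph{repetitive}, which means that each
finite-dimensional distribution approximately recurs $n^{1-o(1)}$ times among
the first $n$ sites. This covers stationary processes on $\ZZ^d$ and, almost
surely, processes with measurable finite-dimensional distributions observed at
i.i.d.\ sites. For such processes, approximations of polynomial size, with a
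degree that does not depend on the accuracy, thus force an exact representation
of an explicit algebraic form.
\medskip

Positive stable mixtures such as \eqref{eq:rs} are studied systematically by
\citet{FNR09} and \citet{FMN13}. An early converse is due to \citet{GR89}, who
show that Archimedean extreme value copulas are logistic. The closest
structural work that we know of concerns exchangeable max-stable sequences.
\citet{MS14} show that their de Finetti measures satisfy a stability relation,
and \citet{mai20}, building on \citet{KM18}, describes all of its solutions. We
use the same relation for many sites. Approximate decompositions of
high-dimensional laws into product measures are constructed, in transportation
metrics, by \citet{EG18} and \citet{austin20}. The upper bound in
\eqref{eq:main} rests on the classical idea of discretizing a parameter at
scale $n^{-1/2}$ \citep[cf.][]{rissanen84}. The main contribution of this paper
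is the lower bound, for which the parameter first has to be found.
\medskip

Section~\ref{sec:model} introduces the representations with a matrix exponent
and proves the upper bound. Section~\ref{sec:kernels} contains two rigidity
results, obtained by varying the weights in \eqref{eq:maxstable}. They are used
in Section~\ref{sec:main} to prove \eqref{eq:main}, together with an
approximate version for $\mathcal{MS}_p$ without the repetition condition. In
Section~\ref{sec:properties}, we compute the rank of processes of the form
\eqref{eq:lp} with continuous $W$ and discuss stationarity and ergodicity.

\section{Representations with a Matrix Exponent}\label{sec:model}

Let $r\in\NN_0$ and let $Q$ be a real $r\times r$ matrix all of whose
eigenvalues have real part greater than $1$. Write $a^Q=\exp(Q\log a)$. We call
a random vector $T$ in $\RR^r$ \emph{$Q$-stable} if it is not concentrated on a
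proper affine subspace and if independent copies $T'$, $T''$ of it satisfy
\begin{equation}\label{eq:Qstable}
 w^QT'+(1-w)^QT''=_dT,\qquad 0<w<1.
\end{equation}
Such a vector is full and operator-stable in the sense of \citet{sharpe69}, and
every full operator-stable law has a Lebesgue density \citep{hudson80}. For
$z=(b,g)\in[0,1]\times\RR^r$, define
\begin{equation*}
 h_z(x,t)=\frac bx+\langle g,x^{-Q}t\rangle,\qquad x>0,\ t\in\RR^r.
\end{equation*}
Let $\cZ$ be the set of all $z$ such that $h_z(\cdot,T)$ is a.s.\
non-increasing and $\EE e^{-h_z(1,T)}=e^{-1}$. As $h_z(x,t)\to0$ for
$x\to\infty$, monotonicity implies $h_z(\cdot,T)\ge0$.

We write $\tv(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The Hellinger affinity
$\rho(\mu,\nu)=\int\sqrt{\rd\mu\,\rd\nu}$ is multiplicative over products and
satisfies
\begin{equation}\label{eq:hellinger}
 \tv(\mu,\nu)^2+\rho(\mu,\nu)^2\le1.
\end{equation}

\begin{theorem}\label{thm:model}
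Let $T$ be $Q$-stable. Then $\cZ$ is compact. For any choice of $z(s)\in\cZ$,
$s\in S$, the formula
\begin{equation}\label{eq:model}
 \PP(X(s)\le x_s,\ s\in I)=\EE\exp\Big(-\sum\nolimits_{s\in I}h_{z(s)}(x_s,T)\Big),
 \qquad I\subset S\text{ finite},
\end{equation}
defines a simple max-stable process. For each $\eps>0$, there is a constant
$C_\eps$ such that $N_X(n,\eps)\le C_\eps n^{r/2}$ for all $n$.
\end{theorem}
\begin{proof}
The set $\cZ$ is closed by dominated convergence. Suppose that
$z_n=(b_n,g_n)\in\cZ$ with $|g_n|\to\infty$ and $g_n/|g_n|\to u$. Then
$\langle u,T\rangle\ge0$ a.s., and the inequality is a.s.\ strict because $T$
has a density. Hence $h_{z_n}(1,T)\to\infty$ a.s., which contradicts the
normalization. Thus, $\cZ$ is compact.

By \eqref{eq:Qstable}, the non-negative function
$y\mapsto-\log\EE\exp(-\sum_{s\in I}h_{z(s)}(x_s/y,T))$ is additive on
$(0,\infty)$, and therefore linear. For one site, this gives
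$\EE e^{-h_z(x,T)}=e^{-1/x}$, so that $e^{-h_z(\cdot,T)}$ is a.s.\ a
distribution function on $(0,\infty)$. Consequently, \eqref{eq:model} defines a
process with margins $\Phi_1$ whose variables are independent given $T$. For
general $I$, linearity is max-stability.

It remains to bound $N_X(n,\eps)$. Let $K$ be the closed convex hull of the
support of $T$, and fix $z\in\cZ$. Since $h_t=h_z(\cdot,t)$ is affine in $t$, it
is non-negative and non-increasing for every $t\in K$. Let $t$ be such that the
closed ball of radius $\alpha>0$ around $t$ lies in $K$. For every $t^*\in K$,
the function $h_t$ then dominates a positive multiple of $h_{t^*}$. Thus,
$h_t(0+)=\infty$, and $f_t=-h_t'e^{-h_t}$ is a probability density.

If $|u-t|\le\delta\alpha$ with $0<\delta\le1/2$, then $t\pm(u-t)/\delta\in K$.
This yields $|h_u-h_t|\le\delta h_t$ and $|h_u'-h_t'|\le\delta|h_t'|$.
Therefore, $f_u$ and $f_t$ have the same zeros, and
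$|\log(f_u/f_t)|\le\delta(2+h_t)$ elsewhere. Under the density $f_t$, the
variable $h_t$ is standard exponential, whence
\begin{equation*}
 2\{1-\rho(f_t,f_u)\}=\int\big(\sqrt{f_u/f_t}-1\big)^2f_t
 \le\frac{\delta^2}4\int_0^\infty(2+y)^2e^{(2+y)/2}e^{-y}\,\rd y=C\delta^2 .
\end{equation*}
The constant $C$ does not depend on $z$. By \eqref{eq:hellinger}, the
conditional laws of $(X(1),\ldots,X(n))$ given $T=t$ and $T=u$ are at total
variation distance at most $\delta\sqrt{Cn}$.

The boundary of $K$ is a Lebesgue null set. Hence there is a compact set $K_0$
in the interior of $K$ with $\PP(T\notin K_0)\le\eps/2$. Take a net of
$O(n^{r/2})$ points in $K_0$ with mesh $c\,n^{-1/2}$, and replace $T$ by the
nearest point of the net. For small $c=c(\eps)$, the resulting product mixture
has an error of at most $\eps$.
\end{proof}
\medskip

The \emph{rank} $r(X)$ of a simple max-stable process or vector $X$ is the
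smallest $r$ for which $X$ has a representation \eqref{eq:model}. We set
$r(X)=\infty$ if there is none.

\begin{remark}\label{rem:examples}
Rank zero means independence. For rank one, $T$ is a one-sided $1/p$-stable
variable, and the stable tail dependence function is the asymmetric logistic one,
$$ l(x)=\sum\nolimits_s b(s)x_s+\Big[\sum\nolimits_s(1-b(s))^px_s^p\Big]^{1/p}. $$
Model \eqref{eq:rs} corresponds to $Q=p\,\mathrm{Id}$, $b=0$ and
$g(s)=(\omega_l(s)^p)_{l\le L}$.

The matrix $Q$ need not be diagonalizable over $\RR$. Let $h$ be one of the
decreasing functions
$$ c\,x^{-p}(2+\cos\log x)\qquad\text{and}\qquad c\,x^{-p}(1+\log^2x), $$
with $c$ chosen such that $\int_0^\infty(1-e^{-h(x)})\,\rd x=1$. The dilations
of $h$ span a space of dimension three. Expanding in a basis of this space gives
$\sum_ih(x/A_i)=h_z(x,T)$ for some $z\in\cZ$, where $Q$ has the eigenvalues
$p$, $p\pm{\rm i}$ in the first case and is a Jordan block in the second.
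\end{remark}

\section{Stable Random Kernels}\label{sec:kernels}

By a \emph{kernel}, we mean a family $F=(F_s)_{s\in S}$ of distribution
functions on $(0,\infty)$. With the product of the weak topologies, the kernels
form a Polish space. We write
$$ H_s=-\log F_s,\qquad M_s=\inf\{x>0:F_s(x)>0\}. $$
A random kernel $F$ \emph{directs} a process $X$ if
$\PP(X(s)\le x_s,\,s\in I)=\EE\prod_{s\in I}F_s(x_s)$ for all finite sets $I$
and all $x_s>0$. For a tuple $\bF=(F^0,\ldots,F^m)$ of kernels and
$w\in\Sigma_m$, define the kernel $\bF^w$ by
$$ \bF^w_s(x)=\prod\nolimits_{j=0}^mF^j_s(x/w_j). $$
It depends continuously on $(\bF,w)$. A random kernel $F$ is \emph{stable} if
$\bF^w=_dF$ for independent copies $F^0,\ldots,F^m$, all $m$ and all
$w\in\Sigma_m$. By induction, it is enough to check this for $m=1$.

We call a tuple $(F^0,\ldots,F^m)$ \emph{degenerate} if there is a vector
$v\in\RR^{m+1}\setminus\{0\}$ with $\sum_jv_j=0$ such that
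\begin{itemize}
 \item[(a)] $\sum_jv_jH^j_s(x)=0$ for all $s\in S$ and $x>\max_jM^j_s$;
 \item[(b)] $v_j=0$ whenever $M^j_s>\max_{i\ne j}M^i_s$ for some $s\in S$.
\end{itemize}
For all other tuples, the kernels $\bF^w$ fill $m$ dimensions, and they continue
to do so under weak perturbations of the tuple.

\begin{proposition}\label{prop:separation}
Let $\bF=(F^0,\ldots,F^m)$, $m\ge1$, be non-degenerate. Then there are an open
neighborhood $\cV$ of $\bF$, an $m$-dimensional ball $\cB\subset\Sigma_m$ and
$c>0$ such that
$$ \sup_{s\in S}\tv(\bG^w_s,\bG^{w'}_s)\ge c\,|w-w'|
   \qquad\text{for all }\bG\in\cV\text{ and }w,w'\in\cB. $$
\end{proposition}
\begin{proof}
Call $w$ generic for $\bG$ if, for each $s$, no two of the laws
$G^j_s(\cdot/w_j)$ have a common atom. This excludes only countably many
hyperplanes. For $s\in S$ and $\varphi\in C_c^\infty(0,\infty)$, consider
\begin{equation}\label{eq:test}
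 w\mapsto\int\varphi\,\rd\bG^w_s=\EE\varphi(Z),\qquad Z=\max_jw_j\xi_j,
\end{equation}
with independent $\xi_j\sim G^j_s$. This function is locally Lipschitz, since
$x\varphi'(x)$ is bounded. At a generic $w$, the maximum is a.s.\ attained at a
unique index $J$. By dominated convergence, \eqref{eq:test} is then
differentiable at $w$, and its derivative in the direction $(w_jv_j)_j$ equals
\begin{equation}\label{eq:derivative}
 \EE\{v_JZ\varphi'(Z)\}.
\end{equation}
This direction is tangent to $\Sigma_m$ if and only if $\sum_jw_jv_j=0$.

Now take $\bG=\bF$. Assume that, for every generic $w$, there is a unit vector
$v$ with $\sum_jw_jv_j=0$ such that \eqref{eq:derivative} vanishes for all $s$
and $\varphi$. Fix $w$ and $s$, and write $K_j=F^j_s(\cdot/w_j)$ and
$M^*=\max_jw_jM^j_s$. The finite signed measure
$$ \sigma(\rd x)=\sum\nolimits_jv_j\prod\nolimits_{i\ne j}K_i(x)\,\rd K_j(x) $$
satisfies $\int x\varphi'(x)\,\sigma(\rd x)=0$ for all $\varphi$. Thus, it is a
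multiple of $\rd x/x$ and, being finite, it is zero. On $(M^*,\infty)$, we may
divide by $\prod_iK_i$ and obtain $\sum_jv_j\,\rd K_j/K_j=0$. As there are no
common atoms, each $K_j$ with $v_j\neq0$ is continuous on this interval.
Integration over $(x,\infty)$ gives
\begin{equation}\label{eq:relation}
 \sum\nolimits_jv_jH^j_s(x/w_j)=0,\qquad x>M^*.
\end{equation}
Moreover, $v_j=0$ if $w_jM^j_s>w_iM^i_s$ for all $i\ne j$. Indeed, in this case
$K_i(M^*)>0$ for $i\ne j$. If also $K_j(M^*)>0$, we use
$0=\sigma(\{M^*\})=v_j\prod_iK_i(M^*)$. Otherwise, we let $x\downarrow M^*$ in
\eqref{eq:relation}, where $H^j_s(x/w_j)$ diverges and the other terms stay
bounded.

Let $w$ tend to the barycenter of $\Sigma_m$ along generic points such that the
vectors $v$ converge. The limit is a unit vector with sum zero and satisfies (b).
By \eqref{eq:relation}, it satisfies (a) at common continuity points of the
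$F^j_s$, and hence everywhere by right-continuity. Thus, $\bF$ is degenerate, a
contradiction.

Consequently, at some generic $w^*$, the derivatives of the functions
\eqref{eq:test} have no common zero on the tangent space except the origin. We
select $m$ of these functions to form a map $\Psi_{\bG}:\Sigma_m\to\RR^m$ for
which $D=\Psi_{\bF}'(w^*)$ is invertible. If $\bG_n\to\bF$, $w_n\to w^*$ and
$w_n$ is generic for $\bG_n$, then $\Psi_{\bG_n}'(w_n)\to D$. This holds because
the integrand in \eqref{eq:derivative} is a bounded function of $(w_j\xi_j)_j$
that is continuous away from ties, and ties have probability zero in the limit.
Hence there are $\cV$ and $\cB$ such that, for each $\bG\in\cV$,
$$ \|\Psi_{\bG}'(w)-D\|\le\gamma:=(2\|D^{-1}\|)^{-1}\qquad\text{for almost all }w\in\cB. $$
The locally Lipschitz map $w\mapsto\Psi_{\bG}(w)-D(w-w^*)$ therefore has
Lipschitz constant at most $\gamma$ on $\cB$. It follows that
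$|\Psi_{\bG}(w)-\Psi_{\bG}(w')|\ge\gamma|w-w'|$ on $\cB$. Since the selected
functions $\varphi$ are bounded, this proves the claim.
\end{proof}
\medskip

A random kernel is \emph{$m$-degenerate} if $m+1$ independent copies of it a.s.\
form a degenerate tuple. Both this property and stability are inherited by
restrictions to subsets of $S$.

We need two facts on right-continuous random functions. First, if $m+1$
independent copies of such a function are a.s.\ affinely dependent, its law is
carried by an affine space of dimension at most $m-1$. To see this, take the
largest number of copies that are affinely independent with positive
probability, add one more copy, and apply Fubini's theorem. We call the smallest
affine space carrying the law its \emph{hull}. Second, again by Fubini's
theorem, the hull of a sum of independent terms is the Minkowski sum of their
hulls.

The next proof finally reduces to the classical fact that finite-dimensional
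shift-invariant function spaces consist of exponential polynomials. This fact
plays a similar role for interest rate models in \citet{BS01}.

\begin{proposition}\label{prop:structure}
Let $F$ be a stable, $m$-degenerate random kernel with $\EE F_s=\Phi_1$ for all
$s$, and suppose that $M_s=M$ does not depend on $s$. Then there are $r\le m-1$,
a matrix $Q$ as in Section~\ref{sec:model}, a $Q$-stable vector $T$ in $\RR^r$
and $z(s)\in[0,1]\times\RR^r$ such that, a.s.,
\begin{equation}\label{eq:structure}
 H_s(x)=h_{z(s)}(x,T),\qquad s\in S,\ x>M.
\end{equation}
In particular, $F_s$ has an atom at $M$ whenever $M>0$.
\end{proposition}
\begin{proof}
Fix $s$ and put $\psi(q)=-\log\EE F_s(1)^q$ for $q>0$. By stability,
$y\mapsto-\log\EE F_s(1/y)^q$ is additive, so that
$\EE F_s(x)^q=e^{-\psi(q)/x}$. The function $\psi$ is non-negative and concave,
and $\psi(1)=1$. Thus, $\psi(q)/q$ decreases to some $b(s)\in[0,1]$ as
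$q\to\infty$. Since $\EE e^{-qxH_s(x)}=e^{-\psi(qx)/x}$, we obtain
\begin{equation}\label{eq:drift}
 xH_s(x)\to b(s)\quad\text{in probability as }x\to\infty.
\end{equation}

For $c>0$, we have $\PP(M<c)\ge\EE F_s(c/2)>0$. Let $\cA_c$ be the hull of the
function $(s,x)\mapsto H_s(cx)$ on $S\times[1,\infty)$, conditionally on $M<c$.
By (a), its dimension is at most $m-1$. The lower endpoint of $(F^0,F^1)^w$ is
less than $c$ if and only if $M^0<c/w_0$ and $M^1<c/w_1$. Stability therefore
yields
\begin{equation}\label{eq:minkowski}
 \cA_c=\cA_{c/w_0}+\cA_{c/w_1},\qquad w\in\Sigma_1.
\end{equation}
Hence the linear space parallel to $\cA_c$ is non-increasing in $c$ and is the
same for $c$ and $2c$. It is thus a fixed space $\cL$, of dimension $r\le m-1$.

Iterating \eqref{eq:minkowski} gives $n\cA_{nc}\subset\cA_c$ for $n\in\NN$. So
the function $nH_s(ncx)$ belongs to $\cA_c$ with probability tending to one. By
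\eqref{eq:drift}, along a subsequence, it converges a.s.\ to $b(s)/(cx)$ for all
$s$ and all rational $x\ge1$. As $\cA_c$ is finite-dimensional and consists of
right-continuous functions, it contains this limit. Consequently, given $M<c$,
the function
$$ Y_c(s,x)=H_s(cx)-\frac{b(s)}{cx},\qquad s\in S,\ x\ge1, $$
has the hull $\cL$.

For $a\ge1$, let $\tau_af(s,x)=f(s,ax)$. On $\{M<c\}$, we have
$\tau_aY_c=Y_{ac}\in\cL$ a.s., whence $\tau_a\cL\subset\cL$. The semigroup
$(\tau_a)_{a\geq1}$ on $\cL$ is right-continuous. After identifying $\cL$ with
$\RR^r$, it is therefore of the form $\tau_a=a^{-Q}$ for a real matrix $Q$. Let
$g(s)\in\RR^r$ represent evaluation at $(s,1)$. The vector $T=c^QY_c$ does not
depend on the choice of the rational number $c>M$, and \eqref{eq:structure}
holds with $z(s)=(b(s),g(s))$.

The vector $T$ is not concentrated on a proper affine subspace, as this is true
given $M<1$. For the kernel $(F^0,F^1)^w$, we have
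$Y_c=Y^0_{c/w_0}+Y^1_{c/w_1}$ for large $c$, which gives \eqref{eq:Qstable}.
Finally, \eqref{eq:drift} shows that $cY_c=c\,c^{-Q}T\to0$ in probability. If
$u^\top Q=\lambda u^\top$ for a complex vector $u\neq0$, then
$|u^\top c\,c^{-Q}T|=c^{1-{\rm Re}\,\lambda}|u^\top T|$, and $u^\top T$ is not
a.s.\ zero. Hence ${\rm Re}\,\lambda>1$.
\end{proof}

\section{Existence of Approximations of Polynomial Size}\label{sec:main}

The components of a product mixture are not determined by the mixture. For
mixtures of polynomial size, however, they are almost determined at most sites.

\begin{proposition}\label{prop:matching}
Let $\sum_{a\le N}\pi_a\bigotimes_sG_{a,s}$ and
$\sum_{a'\le N'}\pi'_{a'}\bigotimes_sG'_{a',s}$ be product mixtures at total
variation distance at most $\eps$. Then there is a coupling of $L\sim\pi$ and
$L'\sim\pi'$ such that
$$ \PP\Big(\sum\nolimits_s\tv(G_{L,s},G'_{L',s})^2>t\Big)\le\eps+\sqrt{NN'}\,e^{-t/2},
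   \qquad t>0. $$
\end{proposition}
\begin{proof}
Couple samples $\xi$ and $\xi'$ of the two mixtures such that
$\PP(\xi\ne\xi')\le\eps$. Draw the labels $L$ and $L'$ from their conditional
laws given $\xi$ and $\xi'$, respectively. The measure
$\PP(L=a,\,L'=a',\,\xi=\xi'\in\cdot\,)$ is dominated by both
$\pi_a\bigotimes_sG_{a,s}$ and $\pi'_{a'}\bigotimes_sG'_{a',s}$. By
\eqref{eq:hellinger}, its total mass is at most
$$ \sqrt{\pi_a\pi'_{a'}}\prod\nolimits_s\rho(G_{a,s},G'_{a',s})
   \le\sqrt{\pi_a\pi'_{a'}}\exp\Big(-\frac12\sum\nolimits_s\tv(G_{a,s},G'_{a',s})^2\Big). $$
Now sum over the pairs $(a,a')$ in question and use
$\sum_a\sqrt{\pi_a}\le\sqrt N$.
\end{proof}
\medskip

Two random vectors of the same length will be called \emph{$\delta$-close} if
their distribution functions differ by less than $\delta$ in the supremum norm.
A process $Y$ on $\NN$ is \emph{recurrent} if, for all $l\in\NN$ and $\delta>0$,
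outside any given finite set there are distinct sites $s_1,\ldots,s_l$ such that
$(Y(s_1),\ldots,Y(s_l))$ is $\delta$-close to $(Y(1),\ldots,Y(l))$. The following
proposition is the core of the lower bound.

\begin{proposition}\label{prop:core}
Let $Y$ be a recurrent simple max-stable process on $\NN$ whose
finite-dimensional distributions have Lebesgue densities. Let $m\in\NN$ and
$0<\kappa<m/2$. Suppose that there are integers $n_l\to\infty$ and simple
max-stable arrays $X_l=(X_l(i,s))_{i\le n_l,\,s\le l}$, $l\in\NN$, such that
\begin{itemize}
 \item[(i)] each row of $X_l$ is $1/l$-close to $(Y(1),\ldots,Y(l))$;
 \item[(ii)] the law of $X_l$ is within total variation distance $1/l$ of a
   product mixture of size at most $n_l^\kappa$.
\end{itemize}
Then $r(Y)\le m-1$.
\end{proposition}
\begin{proof}
\emph{Step 1: The mixtures are almost stable.} We write $n=n_l$. Let
$G=(G_{i,s})$ be the array of factors of a component of the mixture in (ii),
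drawn according to the mixture weights. We extend each row $G_i$ to a kernel by
setting $G_{i,s}=\Phi_1$ for $s>l$, and we compare arrays in the metric
$$ d(G,G')=\Big[\frac1n\sum\nolimits_{i,s}\tv(G_{i,s},G'_{i,s})^2\Big]^{1/2}. $$
Let $\bG=(G^0,\ldots,G^m)$ consist of independent copies of $G$, and let $\bG_i$
be the tuple of their $i$-th rows. For $w\in\Sigma_m$, the array $\bG^w$, formed
row by row, is the random component of a product mixture of size at most
$n^{\kappa(m+1)}$. This mixture is the law of $\max_jw_j\xi_j$ for independent
samples $\xi_j$ of the mixture in (ii). By \eqref{eq:maxstable}, the two mixtures
are at distance at most $(m+2)/l$. We apply Proposition~\ref{prop:matching} with
$t=(\kappa(m+2)+2)\log n$. For each $w$, it yields a coupling with
\begin{equation}\label{eq:almost}
 \PP\big(d(\bG^w,G)>\delta_l\big)\le\eta_l,\qquad
 \delta_l=\sqrt{t/n},\quad\eta_l=\frac{m+2}l+\frac1n.
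\end{equation}
The same bound holds with two copies in place of $m+1$. We metrize the space of
kernels by the sum over $s$ of $2^{-s}$ times the Prokhorov distance at $s$, and
we denote the associated Wasserstein distance between laws by $\mathcal W$.
Since the Prokhorov distance is at most $\tv$, we get
\begin{equation}\label{eq:avg1}
 \frac1n\sum_{i=1}^n\mathcal W\big((G^0_i,G^1_i)^w,\,G_i\big)\le\delta_l+\eta_l\to0,
 \qquad w\in\Sigma_1.
\end{equation}

\emph{Step 2: The mixtures are almost degenerate.} Let $\cV$, $\cB$ and $c$ be
as in Proposition~\ref{prop:separation}, for some non-degenerate tuple. For
$\gamma>0$, let $E_l$ be the event that $\bG_i\in\cV$ for at least $\gamma n$
rows. On $E_l$,
$$ d(\bG^w,\bG^{w'})\ge c\sqrt\gamma\,|w-w'|,\qquad w,w'\in\cB. $$
Thus, the set of $w\in\cB$ for which $\bG^w$ is within $\delta_l$ of a given
array has diameter at most $2\delta_l/(c\sqrt\gamma)$. As $G$ takes at most
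$n^\kappa$ values, the set of $w\in\cB$ for which $\bG^w$ is within $\delta_l$
of one of them has volume
$$ O(n^\kappa\delta_l^m)=O\big(n^{\kappa-m/2}(\log n)^{m/2}\big)=o(1), $$
uniformly on $E_l$. By \eqref{eq:almost}, however, each fixed $w\in\cB$ belongs
to this set with probability at least $1-\eta_l$. Integration over $\cB$ gives
$\PP(E_l)(1-o(1))\le\eta_l$. Since $\gamma$ was arbitrary,
\begin{equation}\label{eq:avg2}
 \frac1n\sum_{i=1}^n\PP(\bG_i\in\cV)\to0.
\end{equation}

\emph{Step 3: Passage to the limit.} By the Lindel\"of property, countably many
of the sets $\cV$ cover all non-degenerate tuples. Consider \eqref{eq:avg2} for
these sets and \eqref{eq:avg1} for rational $w$. All the summands lie in $[0,1]$.
Adding these countably many relations with positive summable weights, we find
rows $i_l$ along which each of the summands tends to zero.

By (i) and (ii), $\EE G_{i_l,s}\to\Phi_1$ for each $s$. Hence the random kernels
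$G_{i_l}$ are tight. Let $F$ be a subsequential limit in distribution. By (i)
and (ii) again, $F$ directs $Y$. It satisfies the stability relation for
rational $w\in\Sigma_1$ and, by continuity, for all $w$. By the portmanteau
theorem, a tuple of $m+1$ independent copies of $F$ a.s.\ avoids each of the
open sets $\cV$. Thus, $F$ is stable and $m$-degenerate.

\emph{Step 4: Lower endpoints.} Stability gives $\PP(M_s=0)=\PP(M_s=0)^2$. Hence
$M_s=0$ a.s.\ outside the set $S_+=\{s:M_s>0\text{ a.s.}\}$. We claim that
$|S_+|\le m$.

Suppose that $s_0,\ldots,s_m\in S_+$ are distinct.
Proposition~\ref{prop:structure}, applied to one site at a time, shows that
$F_{s_j}$ a.s.\ has an atom at $M_{s_j}$. For every Lebesgue null set
$B\subset\RR^{m+1}$,
$$ 0=\PP\big((Y(s_j))_j\in B\big)
   \ge\EE\Big[\mathbf 1_B\big((M_{s_j})_j\big)\prod\nolimits_jF_{s_j}(M_{s_j})\Big]. $$
Therefore, $(M_{s_j})_j$ has a density. Let $y$ be a Lebesgue density point of
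the set on which this density is positive. Then each open orthant with vertex
$y$ has positive probability. So, with positive probability, $m+1$ independent
copies of $F$ satisfy
$$ M^j_{s_j}>y_j>M^i_{s_j}\qquad\text{for all }i\ne j. $$
On this event, (b) forces $v=0$, which contradicts $m$-degeneracy.

\emph{Step 5: Conclusion.} We apply Proposition~\ref{prop:structure} on
$\NN\setminus S_+$, where $M=0$. It shows that the restriction of $Y$ to this
set has a representation \eqref{eq:model} with $r\le m-1$. By recurrence, for
each $l$, there are distinct sites $s^l_1,\ldots,s^l_l\notin S_+$ at which $Y$
is $1/l$-close to $(Y(1),\ldots,Y(l))$. Since $\cZ$ is compact, there is a
subsequence along which $z(s^l_j)\to z'(j)\in\cZ$ for every $j\in\NN$. By
dominated convergence, $Y$ satisfies \eqref{eq:model} with $z'$ on all of $\NN$.
\end{proof}
\medskip

For a process $X$ on $\NN$, let $\nu_{l,\delta}(n)$ be the largest number of
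disjoint $l$-tuples of distinct sites in $\{1,\ldots,n\}$ at which $X$ is
$\delta$-close to $(X(1),\ldots,X(l))$. We call $X$ \emph{repetitive} if
\begin{equation*}
 \lim_{n\to\infty}\frac{\log\nu_{l,\delta}(n)}{\log n}=1
 \qquad\text{for all }l\in\NN,\ \delta>0.
\end{equation*}
This covers both usual asymptotic regimes of spatial statistics.
\begin{enumerate}
 \item A stationary process on $\ZZ^d$ is repetitive if the sites are enumerated
  in order of non-decreasing maximum norm. Indeed, the number of disjoint
  translates of a given finite set among the first $n$ sites grows linearly.
 \item Let a simple max-stable process on a measurable space have
  finite-dimensional distribution functions that are measurable in the sites.
  Then its restriction to an i.i.d.\ sequence of sites is repetitive for almost
  every such sequence. Indeed, the distribution functions at consecutive blocks
  of $l$ sites are i.i.d.\ elements of a separable metric space. Almost surely,
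  the first one lies in the support of their law, and each set of a countable
  base is visited with a frequency equal to its probability.
\end{enumerate}

\begin{theorem}\label{thm:main}
Every repetitive simple max-stable process $X$ satisfies
$\underline\kappa(X)=\overline\kappa(X)=r(X)/2$. More precisely, for
$k\in\NN_0$, the following statements are equivalent:
\begin{itemize}
 \item[(i)] $X$ has a representation \eqref{eq:model} with $r\le k$.
 \item[(ii)] For every $\eps>0$, we have $N_X(n,\eps)=O(n^{k/2})$.
 \item[(iii)] There is $\kappa<(k+1)/2$ such that, for every $\eps>0$, we have
   $N_X(n,\eps)\le n^\kappa$ for infinitely many $n$.
\end{itemize}
\end{theorem}
\begin{proof}
The formula for the exponents follows from the equivalence. By
Theorem~\ref{thm:model}, (i) implies (ii), and (ii) clearly implies (iii). Assume
(iii), without loss of generality with $\kappa>0$.

We first show that the law $P$ of $(X(1),\ldots,X(l))$ has a density. For each
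$\eps>0$, it is within $\eps$ of some product mixture $P'$. Let
$D\subset(0,\infty)$ be a Lebesgue null set that carries the singular parts of
all the factors of $P'$. For a null set $B\subset(0,\infty)^l$, put
$B'=B\cap(D^c)^l$. Then $P'(B')=0$, while $P(B')=P(B)$ because the margins of $P$
have densities. Hence $P(B)\le\eps$ for all $\eps>0$.

Being repetitive, $X$ is recurrent. Choose $\kappa'$ with
$\kappa<\kappa'<(k+1)/2$. For each $l$, there are arbitrarily large $n$ with
$$ N_X(n,1/l)\le n^\kappa\le\nu_{l,1/l}(n)^{\kappa'}. $$
Use the corresponding $n_l=\nu_{l,1/l}(n)$ tuples as the rows of an array $X_l$.
Marginalization increases neither the size of a product mixture nor its error.
Thus, Proposition~\ref{prop:core} applies with $Y=X$, $m=k+1$ and the exponent
$\kappa'$, and it gives (i).
\end{proof}
\medskip

\begin{remark}\label{rem:sharp}
In (iii), it is essential that $\kappa$ does not depend on $\eps$. Consider
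\eqref{eq:dehaan} with the $W(s)$ i.i.d.\ and uniform on $[2/3,4/3]$. Only the
finitely many points $A_i\ge\max_jA_j/2$ contribute. With probability at least
$1-\eps/2$, there are at most $K=K(\eps)$ of them, and they lie in $[1/K,K]$.
Given these points, the $X(s)$ are i.i.d., and their law is Lipschitz in the
points with respect to $\tv$. Rounding at a scale of order $1/n$ gives
$N_X(n,\eps)=O(n^K)$. Nevertheless, $r(X)=\infty$, because $X(1)\le2X(2)$ a.s.,
whereas the conditional densities in \eqref{eq:model} are analytic and thus
positive almost everywhere.

Some assumption on the sites is needed as well. If we keep $(X(1),X(2))$ and
replace all other variables by independent ones, the rank remains infinite. But
$N_X(n,\eps)$ becomes bounded in $n$, since a density can be approximated by a
histogram.
\end{remark}
\medskip

Within $\mathcal{MS}_p$, an approximate conclusion holds without any assumption
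on the sites. We use the criterion of \citet[Thm.~3]{oesting18}: for
$1<p<\infty$, a simple max-stable process belongs to $\mathcal{MS}_p$ if and only
if, for each of its stable tail dependence functions $l$ at distinct sites,
$x\mapsto l(x_1^{1/p},\ldots,x_n^{1/p})$ is conditionally negative definite on
$([0,\infty)^n,+)$. This condition is preserved under weak limits.

\begin{theorem}\label{thm:finite}
Let $1<p<\infty$, $k\in\NN_0$, $0<\kappa<(k+1)/2$, $j\in\NN$ and $\delta>0$.
There are $\eps>0$ and $n_0\in\NN$ with the following property. Let
$X=(X(1),\ldots,X(n))$, $n\ge n_0$, have a representation \eqref{eq:lp}, and
suppose that $N_X(n,\eps)\le n^\kappa$. Then, for all but at most $\delta n^j$
tuples $(s_1,\ldots,s_j)$, the vector $(X(s_1),\ldots,X(s_j))$ is $\delta$-close
to a simple max-stable vector of rank at most $k$.
\end{theorem}
\begin{proof}
Otherwise, there are counterexamples $X^{(q)}$ with $\eps=1/q$ and lengths
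$n^{(q)}\to\infty$. Let $\sigma_1,\sigma_2,\ldots$ be i.i.d.\ uniform sites of
$X^{(q)}$, and let $\Lambda_q$ be the law of $(X^{(q)}(\sigma_s))_{s\in\NN}$ given
these sites. It is a random element of the compact metrizable space of simple
max-stable laws on $\NN$. Along a subsequence, $\Lambda_q$ converges in
distribution to some $\Lambda$, which has three properties.

First, the distribution of $\Lambda$ is invariant under the shift of the sites.
By the Poincar\'e recurrence theorem, $\Lambda$ is a.s.\ the law of a recurrent
process. Second, $\sigma_1,\ldots,\sigma_l$ are distinct with probability tending
to one. By the criterion above, $\Lambda$ a.s.\ belongs to $\mathcal{MS}_p$, and
so its finite-dimensional distributions have densities. Third, by the portmanteau
theorem for closed sets, with probability at least $\delta$, the first $j$
coordinates under $\Lambda$ are not $\delta$-close to any vector of rank at most
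$k$.

Let $Y$ be a process whose law has these three properties and lies in the support
of the distribution of $\Lambda$. Fix $l$. By the portmanteau theorem for open
sets, there is $c>0$ such that, for large $q$, a fraction of at least $c$ of all
$l$-tuples consists of distinct sites at which $X^{(q)}$ is $1/l$-close to
$(Y(1),\ldots,Y(l))$. Take a maximal disjoint family of such tuples, and let
$n_l$ be its size. Every such tuple meets the $l\,n_l$ sites of this family,
whence $n_l\ge c\,n^{(q)}/l^2$. For a fixed $\kappa'\in(\kappa,(k+1)/2)$ and
large $q$, we thus have $(n^{(q)})^\kappa\le n_l^{\kappa'}$.
Proposition~\ref{prop:core} gives $r(Y)\le k$, which contradicts the third
property.
\end{proof}

\section{Properties of Processes of Finite Rank}\label{sec:properties}

To apply Theorem~\ref{thm:main} to a given model, we need to compute its rank.
This rests on the following \emph{uniqueness principle}. Let $F$ and $F'$ direct
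the same process. Suppose that, for each $s$, there is a sequence of distinct
sites $s_n$ such that $F_{s_n}\to\tilde F_s$ and $F'_{s_n}\to\tilde F'_s$ in
probability. Then $\tilde F=_d\tilde F'$. Indeed, consider the variables
$\int\varphi\,\rd\tilde F_s$ for bounded continuous $\varphi$. Each of their
mixed moments, with repetitions of sites allowed, is a limit of mixed moments of
$F$ at distinct sites. The latter are determined by the directed process.

We call a random kernel $F$ \emph{approachable} if, for each $s$, there are
distinct sites $s_n$ with $F_{s_n}\to F_s$ in probability.

\begin{proposition}\label{prop:rank}
Let the simple max-stable process $X$ be directed by an approachable kernel $F$.
Then $r(X)<\infty$ if and only if $M_s=0$ a.s.\ for all $s$ and the law of $H$ is
carried by a finite-dimensional affine space. In this case, $r(X)$ is the
dimension of the hull of $H$.
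\end{proposition}
\begin{proof}
Suppose that all $M_s$ vanish and that the hull has dimension $q<\infty$. The
kernel $(F^0,F^1)^w$ also directs $X$ and is approachable along the same
sequences as $F$. By the uniqueness principle, $F$ is stable. It is also
$(q+1)$-degenerate, so Proposition~\ref{prop:structure} gives $r(X)\le q$.

Conversely, let $X$ have a representation \eqref{eq:model} with $r=r(X)$. For
each $s$, pass to a subsequence of the $s_n$ along which
$z(s_n)\to z'(s)\in\cZ$. By the uniqueness principle, $H$ has the same law as
$(h_{z'(s)}(\cdot,T))_{s\in S}$. Thus, all $M_s$ vanish and the hull has
dimension at most $r(X)$.
\end{proof}
\medskip

For instance, the two conditionally i.i.d.\ sequences given by the functions $h$
in Remark~\ref{rem:examples} have rank three. For $\ell^p$ norm based
representations, the rank can be read off from the spectral process.

\begin{corollary}\label{coro:lp}
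Let $S$ be a countable metric space without isolated points, and let $X$ have
the representation \eqref{eq:lp} with $1<p<\infty$ and $W$ continuous in
probability. Then $r(X)$ is the dimension of the linear span of the random
variables $W(s)^p$, $s\in S$.
\end{corollary}
\begin{proof}
The process $X$ is directed by the kernel with $H_s(x)=x^{-p}T(s)$, where
$T(s)=\Gamma(1-p^{-1})^{-p}\sum_iA_i^pW_i(s)^p$. A finite linear combination
$\sum_sc_sT(s)$ is strictly $1/p$-stable, with a scale parameter proportional to
$(\EE|\sum_sc_sW(s)^p|^{1/p})^p$ \citep[Thm.~1.4.5]{ST94}. It is therefore a.s.\
constant if and only if $\sum_sc_sW(s)^p=0$ a.s. This identifies the dimension of
the hull of $H$.

If $s_n\to s$, then $W(s_n)\to W(s)$ in $L^1$ by Scheff\'e's lemma. As
$|a^p-b^p|^{1/p}\le a+b$, uniform integrability gives
$\EE|W(s_n)^p-W(s)^p|^{1/p}\to0$. Hence $T(s_n)\to T(s)$ in probability, and
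Proposition~\ref{prop:rank} applies.
\end{proof}
\medskip

Suppose that the sites are drawn independently from a density on $\RR^d$.
Almost surely, Theorem~\ref{thm:main} and Corollary~\ref{coro:lp} then both
apply. Model \eqref{eq:rs} has the exponent $L/2$ if the functions $\omega_l^p$
are continuous and linearly independent on the support of the sampling law. Thus,
every value in $\frac12\NN_0$ occurs.

In contrast, the noisy Brown--Resnick process has infinite exponent. Here,
$W(s)=\exp\{\Xi(s)-{\rm Var}(\Xi(s))/2\}$ for a centered Gaussian process $\Xi$
whose variogram is continuous and positive off the origin. At finitely many
sites, the $W(s)^p$ are multiples of exponentials of distinct linear forms in a
standard Gaussian vector, and so they are linearly independent.
\medskip

Finally, we describe the stationary processes with finite exponent.

\begin{theorem}\label{thm:stationary}
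A stationary simple max-stable process $X$ on $\ZZ^d$ satisfies
$\underline\kappa(X)<\infty$ if and only if it has a representation
\eqref{eq:model} with
$$ z(s)=(b,\,R_s^\top g),\qquad s\in\ZZ^d, $$
where $s\mapsto R_s$ is a homomorphism into the group of invertible matrices that
commute with $Q$ and preserve the law of $T$. Such a process is ergodic only if
its variables are independent.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:model}. Conversely, let
$\underline\kappa(X)<\infty$. By Theorem~\ref{thm:main}, there is a
representation \eqref{eq:model} with $r=r(X)$ and some $z\in\cZ^{\ZZ^d}$. By
stationarity and dominated convergence, every element of the closure of the shift
orbit of $z$ represents $X$, too. This closure is compact, so we may take $z$ in
a minimal closed shift-invariant subset. Then, for each neighborhood of $z$, the
shifts $u$ that map $z$ into it form a set with bounded gaps.

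In particular, $z(\cdot+u_n)\to z$ for some distinct $u_n\in\ZZ^d$. We apply the
uniqueness principle along the sites $s+u_n$ to the kernel
$F_s=\exp(-h_{z(s)}(\cdot,T))$ and to any of its shifts. This shows that $F$ is
stationary. As $xH_s(x)\to b(s)$ for $x\to\infty$, the function $b$ is constant.

Consider the linear map $\iota$ that sends $t\in\RR^r$ to the function
$(s,x)\mapsto\langle g(s),x^{-Q}t\rangle$. Its null space is $Q$-invariant. It is
trivial, because otherwise the quotient space would give a representation with a
smaller $r$. The range of $\iota$ is the hull of the stationary random function
$H_s(x)-b/x$, and so it is invariant under shifts. Let $R_u$ be the matrix that
corresponds under $\iota$ to the shift by $u$. Then $u\mapsto R_u$ is a
homomorphism, $R_uT=_dT$ and $g(u)=R_u^\top g(0)$. Since shifts in $s$ commute
with dilations in $x$, the matrices $R_u$ commute with $Q$.

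If $r\ge1$, then $g(0)\ne0$. Thus, $F_0(1)$ is not a.s.\ constant, and
$\EE F_0(1)^2>e^{-2}$. For $u\ne0$, the probability
$$ \PP(X(0)\le1,\,X(u)\le1)=\EE\{F_0(1)F_u(1)\} $$
is at least $e^{-2}$, as pairwise extremal coefficients do not exceed $2$. It is
close to $\EE F_0(1)^2$ whenever $z(u)$ is close to $z(0)$, which happens on a
set of positive lower density. Hence its averages over large cubes do not
converge to $e^{-2}$, and $X$ is not ergodic.
\end{proof}
\medskip

On $\ZZ$, passing from \eqref{eq:dehaan} to \eqref{eq:lp} preserves stationarity
and ergodicity \citep{oesting18}, and it makes the sites conditionally
independent. Theorem~\ref{thm:stationary} shows the limit of this and of every
other hierarchical construction: apart from the i.i.d.\ case, no stationary
ergodic simple max-stable process on $\ZZ^d$ can be approximated to every
accuracy by product mixtures whose size is a polynomial of fixed degree in the
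number of sites.

\begin{thebibliography}{99}

\bibitem[Austin(2020)]{austin20}
Austin, T., 2020. Multi-variate correlation and mixtures of product measures.
Kybernetika 56, 459--499.

\bibitem[Bj\"ork and Svensson(2001)]{BS01}
Bj\"ork, T., Svensson, L., 2001. On the existence of finite-dimensional
realizations for nonlinear forward rate models. Math. Finance 11, 205--243.

\bibitem[de Haan(1984)]{dehaan84}
de Haan, L., 1984. A spectral representation for max-stable processes.
Ann. Probab. 12, 1194--1204.

\bibitem[Eldan and Gross(2018)]{EG18}
Eldan, R., Gross, R., 2018. Decomposition of mean-field Gibbs distributions into
product measures. Electron. J. Probab. 23, no.~35.

\bibitem[Foug\`eres et~al.(2013)]{FMN13}
Foug\`eres, A.-L., Mercadier, C., Nolan, J.P., 2013. Dense classes of
multivariate extreme value distributions. J. Multivariate Anal. 116, 109--129.

\bibitem[Foug\`eres et~al.(2009)]{FNR09}
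Foug\`eres, A.-L., Nolan, J.P., Rootz\'en, H., 2009. Models for dependent
extremes using stable mixtures. Scand. J. Stat. 36, 42--59.

\bibitem[Genest and Rivest(1989)]{GR89}
Genest, C., Rivest, L.-P., 1989. A characterization of Gumbel's family of extreme
value distributions. Statist. Probab. Lett. 8, 207--211.

\bibitem[Hudson(1980)]{hudson80}
Hudson, W.N., 1980. Operator-stable distributions and stable marginals.
J. Multivariate Anal. 10, 26--37.

\bibitem[Kopp and Molchanov(2018)]{KM18}
Kopp, C., Molchanov, I., 2018. Series representation of time-stable stochastic
processes. Probab. Math. Statist. 38, 299--315.

\bibitem[Mai(2020)]{mai20}
Mai, J.-F., 2020. Canonical spectral representation for exchangeable max-stable
sequences. Extremes 23, 151--169.

\bibitem[Mai and Scherer(2014)]{MS14}
Mai, J.-F., Scherer, M., 2014. Characterization of extendible distributions with
exponential minima via processes that are infinitely divisible with respect to
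time. Extremes 17, 77--95.

\bibitem[Oesting(2018)]{oesting18}
Oesting, M., 2018. Equivalent representations of max-stable processes via
$\ell^p$-norms. J. Appl. Probab. 55, 54--68. Theorem numbers refer to the arXiv
version of 2017.

\bibitem[Reich and Shaby(2012)]{reich-shaby-12}
Reich, B.J., Shaby, B.A., 2012. A hierarchical max-stable spatial model for
extreme precipitation. Ann. Appl. Stat. 6, 1430--1451.

\bibitem[Rissanen(1984)]{rissanen84}
Rissanen, J., 1984. Universal coding, information, prediction, and estimation.
IEEE Trans. Inform. Theory 30, 629--636.

\bibitem[Samorodnitsky and Taqqu(1994)]{ST94}
Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes.
Chapman \& Hall, New York.

\bibitem[Sharpe(1969)]{sharpe69}
Sharpe, M., 1969. Operator-stable probability distributions on vector groups.
Trans. Amer. Math. Soc. 136, 51--65.

\end{thebibliography}

\end{document}
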